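# Uniform ε-Optimality and Optimality of Strongly Absolutely Expedient Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Strongly absolutely expedient learning algorithms are shown to be ε-optimal uniformly in the environment. For three or more actions, the worst error probability over this class is determined up to a power of the step. Conditions under which ε can be taken to be zero are also obtained.

## 1. INTRODUCTION

A learning automaton chooses repeatedly among coins whose success probabilities it does not know. Meybodi and Lakshmivarahan [1, Theorem 3] proved that every strongly absolutely expedient algorithm is ε-optimal: its limiting mean success probability is within ε of the best once the step length parameter θ is below some θ*. Their θ* depends on the unknown success probabilities, and it degenerates as the two best coins approach each other. Their theorem also leaves open whether any error remains at a fixed θ.

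We address both points. Let $p_*$ be the smallest initial probability of a coin. We show that $\theta^*=\varepsilon p_*$ serves for every algorithm of the class, every environment and every number of coins, and that this is best possible up to an absolute constant. More precisely, suppose one update moves at most $\mu$ units of probability, which is always true with $\mu=\theta$. For $\varepsilon\le1/2$, the chance of settling on a coin inferior by ε or more is then at most
$$(1-\varepsilon)^{p_*/\mu}.$$
With three or more coins, this bound is attained up to a power of $\mu$ from every interior initial state. We also show that every inaction-penalty algorithm of the class is exactly optimal for small θ, and we give necessary and sufficient conditions for optimality in a class of smooth algorithms.

Exponential bounds on absorption probabilities originate with Norman [2]. Lakshmivarahan and Thathachar [3] extended them to absolutely expedient algorithms, and [1] follows the same method. Oyarzun and Ruf [4] treat much more general processes, using steps that either depend on a lower bound for the drift or shrink with time. Lamberton, Pagès and Tarrès [5] proved that the two-coin linear scheme errs with positive probability at every constant step. For that scheme, their Theorem 2 gives a loss of order $\theta/p_*$ independently of the gap.

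Particular algorithms are already known to be optimal without time-dependent steps. Denisov and Walton [6] proved this for their reward-inaction rule SAMBA, either with a gain small compared with the gap or with a gain that decreases with the probability of the coin. Theirs is the work closest to our Section 5. For softmax gradient rules, which lie outside the present class, see Mei et al. [7] and Jia and Ouyang [8].

Section 2 describes the class and poses the problem, and Section 3 recalls why the algorithms converge. The main result is proved in Section 4. Section 5 deals with optimality.

## 2. LEARNING ALGORITHM AND STATEMENT OF PROBLEM

Let $M\ge2$ coins have distinct success probabilities $d_i\in(0,1)$, and put $c_i=1-d_i$. Such a vector $D=(d_i)$ is called *admissible*. Once $D$ is given, we number the coins so that
$$d_1>d_2>\cdots>d_M .$$
Write $S_M$ for the probability simplex, $S_M^0$ for its interior, and $e_1,\dots,e_M$ for its vertices.

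In state $p=p(k)$, coin $i$ is tossed with probability $p_i$. The next state is given by
$$
\begin{aligned}
p_i&\to p_i+\theta f_i^i[p], & p_j&\to p_j-\theta f_j^i[p]\quad(j\ne i) &&\text{after a success},\\
p_i&\to p_i-\theta g_i^i[p], & p_j&\to p_j+\theta g_j^i[p]\quad(j\ne i) &&\text{after a failure}.
\end{aligned}\tag{1}
$$
Here $0<\theta\le1$, and the functions are continuous and nonnegative. For $i\ne j$ define the *flows*
$$F_{ij}=\theta p_if_j^i,\qquad G_{ij}=\theta p_ig_j^i .$$
Throughout, an *algorithm* is a rule (1) with the following properties.

**(C)** $f_i^i=\sum_{j\ne i}f_j^i$, $\;f_j^i\le p_j$ for $j\neq i$, and $g_i^i=\sum_{j\ne i}g_j^i\le p_i$.

**(S)** $\sum_{j\neq i}F_{ij}=\sum_{j\neq i}F_{ji}$ and $\sum_{j\neq i}G_{ij}=\sum_{j\neq i}G_{ji}$ for every $i$.

**(A)** At every state other than a vertex, some flow is positive.

These follow from the hypotheses (C.1)–(C.2), (S.1)–(S.2) and (A.1)–(A.2) of [1, Theorem 3]. The algorithms used in our lower bounds satisfy those hypotheses as well.

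An algorithm is *reward-inaction* if $g\equiv0$, and *inaction-penalty* if $f\equiv0$. The *linear scheme* has $f_j^i=p_j$ for $j\ne i$ and $g\equiv0$.

**DEFINITION 1.** An algorithm has *step at most* $\mu$ if $\theta f_i^i\le\mu$ and $\theta g_i^i\le\mu$ on $S_M$ for all $i$.

By (C), one may always take $\mu=\theta$. Unlike θ, the step does not depend on how the update is split into a parameter and a function.

Let $\eta(k)=\sum_ip_i(k)d_i$. By Theorem 1 below, $p(k)$ converges to a random vertex $e_J$. Hence the *loss* is
$$d_1-\lim_{k\to\infty}E[\eta(k)]=E[d_1-d_J].$$

**DEFINITION 2.** Fix $p(0)=p\in S_M^0$ and put $p_*=\min_ip_i$. Let
$$W(\varepsilon,\mu,p)=\sup\operatorname{Prob}[d_J\le\max_id_i-\varepsilon],\qquad L(\mu,p)=\sup E[\max_id_i-d_J].$$
The suprema run over all algorithms with step at most $\mu$ and all admissible $D$, with the coins in any order.

**DEFINITION 3.** An algorithm is *optimal* for $D$ if its loss is zero from every $p(0)\in S_M^0$.

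**STATEMENT OF PROBLEM.** Determine the size of $W$ and $L$ for small $\mu$, and decide which algorithms are optimal.

**REMARK 1.** Inequality (58) of [1] bounds the loss by $(d_1-d_2)\operatorname{Prob}[J\ne1]$. For $M\ge3$, the factor should be $d_1-d_M$. This is harmless for the theorem proved there. However, it means that a bound uniform in $D$ cannot be read off from an estimate of $\operatorname{Prob}[J\neq1]$.

## 3. CONVERGENCE WITH PROBABILITY ONE

For $1\le r<M$, let $s_r=p_1+\cdots+p_r$. Summing (S) over $i\le r$ shows that equal flows cross this cut in the two directions:
$$A_r:=\sum_{i\le r<j}F_{ij}=\sum_{i\le r<j}F_{ji},\qquad B_r:=\sum_{i\le r<j}G_{ij}=\sum_{i\le r<j}G_{ji}.\tag{2}$$
The sum $s_r$ can rise only after a success of a coin $i\le r$ or a failure of a coin $i>r$. It can fall only in the other two cases. Thus its one-step change $\delta s_r$ satisfies, given the present state,
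$$E(\delta s_r)^+\ge d_rA_r+c_{r+1}B_r,\qquad E(\delta s_r)^-\le d_{r+1}A_r+c_rB_r.\tag{3}$$

The following is Corollary 1 of [1]. We include a short proof.

**THEOREM 1.** *With probability one, $p(k)$ converges to a vertex.*

*Proof.* By (3), each $s_r$ is a bounded submartingale with drift at least $(d_r-d_{r+1})(A_r+B_r)$. Hence $p(k)$ converges and these drifts are summable, with probability one. By continuity, all $A_r$ and $B_r$ vanish at the limit. Every flow therefore vanishes there, and (A) shows that the limit is a vertex. ∎

## 4. UNIFORM ε-OPTIMALITY

Put $Uh(p)=E[h(p(k+1))\mid p(k)=p]$.

**DEFINITION 4.** A function $h$ is *superregular* where $Uh\le h$, and *subregular* where $Uh\ge h$.

If $h$ is continuous and superregular on $S_M$, bounded convergence gives $E[h(e_J)]\le h(p(0))$. The reverse inequality holds for subregular $h$. This is Norman's method [2].

We apply the method to a function of all the coordinates, analogous to the exponential of mean fitness in Kimura's fixation formula [9]. Let
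$$q_r=\max\left\{\frac{d_{r+1}}{d_r},\frac{c_r}{c_{r+1}}\right\}<1 .$$

**PROPOSITION 1.** *If the step is at most $\mu$ and $p(0)=p$, then for $2\le l\le M$,*
$$\operatorname{Prob}[J\ge l]\le h(p):=\prod_{r<l}q_r^{\,s_r/\mu}.\tag{4}$$

*Proof.* Since $h\ge0$ and $h(e_j)=1$ for $j\ge l$, it suffices to show that $h$ is superregular.

We first record a form of the rearrangement inequality. If $(v_i)$ and $(w_i)$ are both nonincreasing, or both nondecreasing, then
$$\sum_{i\ne j}F_{ij}\,v_i(w_j-w_i)\le0,\tag{5}$$
and likewise for $G$. Changing both signs reduces the second case to the first. A nonincreasing $w$ is a constant plus a nonnegative combination of indicators of the sets $\{1,\dots,r\}$. For such an indicator, (2) shows that the left side of (5) is at most $(v_{r+1}-v_r)A_r\le0$. This proves (5).

Now write
$$h(p)=\exp\Big(-\frac1\mu\sum_ip_i\varphi_i\Big),\qquad \varphi_i=\sum_{i\le r<l}\log\frac1{q_r}.$$
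A success of coin $i$ multiplies $h$ by
$$\exp\Big(\sum_{j\ne i}\frac{\theta f_j^i}{\mu}(\varphi_j-\varphi_i)\Big)\le1+\sum_{j\ne i}\frac{\theta f_j^i}{\mu}\big(e^{\varphi_j-\varphi_i}-1\big).$$
This is Jensen's inequality, which applies because the weights $\theta f_j^i/\mu$ have sum at most one. A failure gives the same bound with $g$ in place of $f$ and $-\varphi$ in place of $\varphi$. Averaging over the toss,
$$\mu\,\frac{Uh-h}{h}\le\sum_{i\ne j}F_{ij}\,d_ie^{-\varphi_i}\big(e^{\varphi_j}-e^{\varphi_i}\big)+\sum_{i\ne j}G_{ij}\,c_ie^{\varphi_i}\big(e^{-\varphi_j}-e^{-\varphi_i}\big).$$
By the choice of $q_r$, the sequences $d_ie^{-\varphi_i}$ and $e^{\varphi_i}$ are nonincreasing, while $c_ie^{\varphi_i}$ and $e^{-\varphi_i}$ are nondecreasing. By (5), both sums are nonpositive. ∎

**REMARK 2.** Each factor in (4) has the form of a gambler's ruin probability. The method of [1–3], applied to a single $s_r$, yields one factor of this kind. The gain in (4) is that the factors multiply, so a deficit ε spread over many small gaps is counted in full. A single factor may see only $\varepsilon/(M-1)$ of it.

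We next show that an algorithm of the class can imitate the gambler.

**PROPOSITION 2.** *Let $M\ge3$, $0<\varepsilon\le1/2$ and $p\in S_M^0$. For all sufficiently small $\mu$,*
$$W(\varepsilon,\mu,p)\ge\mu^{13/\varepsilon}(1-\varepsilon)^{p_*/\mu}.$$

*Proof.* Number the coins so that initially $p_1=p_*\le1/3$. In a general state write $x=p_1$, $y=p_2$ and $z=1-x-y$.

We take $\theta=1$, $g\equiv0$ and $f_j^i=\beta_{ij}(p)p_j$ for $j\neq i$, where
$$0\le\beta_{ij}=\beta_{ji}\le1,\qquad\sum_{j\ne i}\beta_{ij}p_j\le\mu.\tag{6}$$
Then (C) and (S) hold, and the step is at most $\mu$. We begin with a discontinuous rule and with the vector $D_0=(1,u,\dots,u)$, where $u=1-\varepsilon$. Both are corrected in (iii).

At interior states with $x>2\mu$, the only nonzero coefficients are as follows.

- If $y=x$, then $\beta_{12}=\beta_{21}=\mu/x$.
- If $y<x$, then $\beta_{2j}=\beta_{j2}=b:=\min\{\mu,(x-y)/z\}$ for $j\ge3$.
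- If $y>x$, then $\beta_{2j}=\beta_{j2}=b:=\min\{\mu,(y-x)/y\}$ for $j\ge3$.

This rule satisfies (6) and keeps the state in the interior.

(i) *Return to the diagonal.* Let $2\mu<x<1/2$ and $y\ne x$. Until $y=x$, the value of $x$ is fixed. Meanwhile $y$ rises by $bz$ with probability $uy$ and falls by $by$ with probability $uz$. So $y$, stopped at $x$, is a bounded martingale, and by the choice of $b$ it never jumps over $x$.

Near any value other than $0$, $x$ and $1-x$, a jump of size bounded below has probability bounded below. Near $x$, landing exactly on $x$ has probability bounded below. By the conditional Borel–Cantelli lemma, $y$ either hits $x$ in finite time or tends to $0$ or $1-x$. Since its mean is preserved, the hitting probability is
$$\frac yx\quad\text{if }y<x,\qquad\frac{z}{1-2x}\quad\text{if }y>x.\tag{7}$$
In particular, from the initial state the diagonal is reached with a probability $\pi_0>0$ that does not depend on $\mu$.

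(ii) *The walk of $x$.* Suppose $y=x\in(2\mu,3/8]$. The next move takes $(x,y)$ to $(x+\mu,x-\mu)$ with probability $1/(1+u)$, and to $(x-\mu,x+\mu)$ with probability $u/(1+u)$. Unless the set $\{x\le2\mu\}$ has been entered, (7) gives the respective return probabilities
$$\frac{x-\mu}{x+\mu},\qquad\frac{1-2x}{1-2x+2\mu}.$$
Both are at least $e^{-3\mu/x}$.

Let $Q$ be the law of the walk from $p_*$ with steps $\pm\mu$ and the two probabilities interchanged. Stop it at its first value not exceeding $2\mu$, which it reaches almost surely. Its net number of downward steps is then $n=\lceil p_*/\mu\rceil-2\le p_*/\mu$.

For a path of this walk, let $Y$ be the sum of $3\mu/x$ over its visits to $(2\mu,3/8]$. If the path never exceeds $3/8$, the successive values of $x$ under our rule follow it with probability at least
$$\pi_0\,u^n e^{-Y}Q(\text{path}).$$

Under $Q$, the expected number of visits to any site is at most $(1+u)/(1-u)\le2/\varepsilon$. The $m$th site above $2\mu$ exceeds $(m+1)\mu$. Therefore
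$$E_Q[Y]\le\frac6\varepsilon\log\frac1\mu .$$
By Markov's inequality, $e^{-Y}\ge\mu^{12/\varepsilon}$ with $Q$-probability at least $1/2$. The $Q$-probability of exceeding $3/8$ is at most $u^{1/(24\mu)}$, which is below $1/4$ for small $\mu$. Hence our rule enters $\{x\le2\mu\}$ with probability at least
$$\pi_1:=\tfrac14\pi_0\,\mu^{12/\varepsilon}u^{p_*/\mu}.$$

(iii) *Continuity and admissibility.* Choose finitely many finite histories of tosses, each ending at the first entrance into $\{x\le2\mu\}$, with total probability greater than $\pi_1/2$. Let $T$ be the finite set of states that they visit before entrance.

Choose disjoint balls about the points $t\in T$, all contained in $\{x>2\mu\}$. Let $\omega_t:S_M\to[0,1]$ be continuous, zero outside the ball about $t$, and equal to one exactly at $t$. Put
$$\tilde\beta_{ij}=\sum_{t\in T}\omega_t\,\beta_{ij}(t)+\Big(1-\sum_{t\in T}\omega_t\Big)\mu,$$
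and divide all these coefficients by $\max\{1,\ \mu^{-1}\max_i\sum_{j\ne i}\tilde\beta_{ij}p_j\}$.

The resulting coefficients are continuous and satisfy (6). They agree with the old rule on $T$ and are all positive off $T$, so (A) holds. On $\{x\le2\mu\}$ they all equal $\mu$.

The chosen histories keep their probabilities under the new rule, and those probabilities are polynomials in $D$. We may therefore replace $D_0$ by a nearby admissible $D$, with $1/3\le d_j\le d_1-\varepsilon$ for $j\ge2$, while keeping their total probability above $\pi_1/2$.

(iv) *Absorption.* We finish as in [5, Proposition 4]. In $\{x\le2\mu\}$, the next success belongs to coin 1 with probability at most $3x$. Otherwise it multiplies $x$ by $1-\mu$. So, for $\mu\le1/12$, we have $x\to0$ with probability at least
$$\prod_{m\ge0}\big(1-6\mu(1-\mu)^m\big)\ge e^{-12}.$$
It follows that $W\ge e^{-12}\pi_1/2$. This proves the claim once $\mu^{1/\varepsilon}\le e^{-12}\pi_0/8$. ∎

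For the loss, a lower bound follows from a subregular function of Norman's type.

**PROPOSITION 3.** *Let $M\ge2$ and $\theta\le p_*$. For some admissible $D$, the linear scheme has loss at least $\theta/(18p_*)$.*

*Proof.* Let coin 1 have initial probability $p_*\le1/2$, and put $\lambda=\theta/p_*\le1$. Take $d_1=\frac12+\frac\lambda4$, with the other $d_j$ slightly above $\frac12$.

Let $x=p_1$ and $h=e^{-x/p_*}$. For $t\ge0$ we have $e^t-1\ge t(1+t/2)$ and $1-e^{-t}\le t/(1+t/2)$. Hence
$$
\begin{aligned}
\frac{Uh-h}h&\ge\frac{1-x}2\big(e^{\lambda x}-1\big)-xd_1\big(1-e^{-\lambda(1-x)}\big)\\
&\ge\frac{\lambda x(1-x)}2\left[1+\frac{\lambda x}2-\frac{1+\lambda/2}{1+\lambda(1-x)/2}\right]\ge0 .
\end{aligned}
$$
Consequently $e^{-1}\le E[h(e_J)]\le\operatorname{Prob}[J\ne1]+e^{-2}$. The loss is thus at least $(d_1-d_2)(e^{-1}-e^{-2})$, which exceeds $\lambda/18$ when $d_2$ is close enough to $\frac12$. ∎

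These three propositions give our main theorem.

**THEOREM 2.** *Let $p(0)=p\in S_M^0$.*

*(a) For every $M\ge2$, every algorithm with step at most $\mu$, and every admissible $D$,*
$$0\le d_1-\lim_{k\to\infty}E[\eta(k)]\le\frac{\mu}{p_1}.$$
*In particular, the loss is less than ε whenever $\theta<\varepsilon p_*$. Moreover, for $0<\varepsilon\le1/2$,*
$$\operatorname{Prob}[d_J\le d_1-\varepsilon]\le(1-\varepsilon)^{p_1/\mu}.$$

*(b) If $M\ge3$ and $0<\varepsilon\le1/2$, then for all sufficiently small $\mu$,*
$$\mu^{13/\varepsilon}(1-\varepsilon)^{p_*/\mu}\le W(\varepsilon,\mu,p)\le(1-\varepsilon)^{p_*/\mu}.$$
*Hence $\mu\log W(\varepsilon,\mu,p)\to p_*\log(1-\varepsilon)$ as $\mu\to0$.*

*(c) If $M\ge2$ and $\mu\le p_*$, then*
$$\frac{\mu}{18p_*}\le L(\mu,p)\le\frac\mu{p_*}.$$
*The lower bound already holds for the linear scheme with $\theta=\mu$.*

*Proof.* Let $w(t)=1/\max\{t,1-t\}$. Then $\log(1/q_r)\ge\int_{d_{r+1}}^{d_r}w(t)\,dt$.

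Given $\varepsilon>0$, let $l$ be the first index with $d_l\le d_1-\varepsilon$. If there is none, the error probability is zero. Otherwise, Proposition 1 and $s_r\ge p_1$ give
$$\operatorname{Prob}[d_J\le d_1-\varepsilon]\le\exp\Big(-\frac{p_1}\mu\int_{d_1-\varepsilon}^{d_1}w(t)\,dt\Big).$$
Since $w\ge1$, this is at most $e^{-\varepsilon p_1/\mu}$. Integration over $\varepsilon>0$ bounds the loss by $\mu/p_1$.

The function $w$ is symmetric about $1/2$ and increases on $[0,1/2]$. Its integral over a subinterval of $[0,1]$ of length $\varepsilon\le1/2$ is therefore at least
$$\int_{1-\varepsilon}^1\frac{dt}t=-\log(1-\varepsilon).$$
This completes (a), and gives the upper bounds in (b) and (c). The lower bounds are Propositions 2 and 3. ∎

## 5. OPTIMALITY

In the linear scheme, a rarely used coin receives a reward far larger than its own probability. We now show that, without such rewards, the error vanishes altogether for small θ. The use of a reciprocal probability as a test function is taken from [6].

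**PROPOSITION 4.** *Let $m=(d_r-d_{r+1})/2$. The function $1/s_r$ is superregular at every state where $s_r>0$ and every possible update has $|\delta s_r|\le ms_r$.*

*Proof.* Since $1/(s+\delta)-1/s=-\delta/(s(s+\delta))$, inequality (3) gives
$$s_r^2\Big(U\frac1{s_r}-\frac1{s_r}\Big)\le\frac{d_{r+1}A_r+c_rB_r}{1-m}-\frac{d_rA_r+c_{r+1}B_r}{1+m}.$$
The coefficient of $A_r$ is nonpositive because $m(d_r+d_{r+1})\le d_r-d_{r+1}$. The coefficient of $B_r$ is nonpositive because $m(c_r+c_{r+1})\le c_{r+1}-c_r$. ∎

**THEOREM 3.** *Suppose $f_i^i\le Kp_i$ and $g_i^i\le Kp_i$ for all $i$, as holds with $K=1$ for every inaction-penalty algorithm. Then the algorithm is optimal whenever*
$$\theta\le\frac{d_1-d_2}{2K}.$$
*For arbitrary θ, admissible $D$ and $p(0)\in S_M^0$, we have $d_J>d_1-2(M-1)K\theta$ with probability one.*

*Proof.* We have $F_{ij}\le K\theta p_i^2$, and by (S) also $F_{ij}\le K\theta p_j^2$. Hence $F_{ij}\le K\theta p_ip_j$, and the same holds for $G$.

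A toss of coin $i\le r$ changes $s_r$ by at most $K\theta p_i$. A toss of coin $i>r$ changes it by at most $\sum_{j\le r}K\theta p_j$. In both cases $|\delta s_r|\le K\theta s_r$.

Suppose $d_r-d_{r+1}\ge2K\theta$. Then $s_r$ stays positive, and by Proposition 4 its reciprocal is a nonnegative supermartingale. So, almost surely, $s_r$ does not tend to zero, which means $J\le r$.

Taking $r=1$ gives the first assertion. In general, almost surely every gap $d_r-d_{r+1}$ with $r<J$ is less than $2K\theta$, which gives the second. ∎

For a converse we assume some regularity.

**DEFINITION 5.** Coin $i$ is *damped* if $f_i^i$ vanishes on the face $p_i=0$. An algorithm is *smooth* if its functions are $C^2$ on $S_M$ and every undamped coin $i$ has $f_i^i[e_l]>0$ for all $l\ne i$.

This covers the linear scheme, all $C^2$ inaction-penalty algorithms, and all $C^2$ algorithms with two coins.

For a damped coin $i$ of a smooth algorithm and $l\ne i$, define
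$$a_{il}=\lim_{p\to e_l}\frac{f_i^i}{p_i},\qquad b_{il}=\lim_{p\to e_l}\frac{g_i^i}{p_i}.$$
These limits exist because the numerators are $C^1$ and vanish on the face $p_i=0$. For $\theta<1$, put
$$\Lambda_{il}=d_i\log(1+\theta a_{il})+c_i\log(1-\theta b_{il})-\theta(a_{il}d_l-b_{il}c_l).$$

**THEOREM 4.** *Consider a smooth algorithm with $\theta<1$, started in $S_M^0$, and let $l\ge2$.*

*(a) If some damped coin $i\neq l$ has $\Lambda_{il}>0$, then $\operatorname{Prob}[J=l]=0$. The same holds if coin 1 is damped and $a_{1l}=b_{1l}=0$.*

*(b) If every coin $i<l$ is either undamped or has $\Lambda_{il}<0$, then $\operatorname{Prob}[J=l]\to1$ as $p(0)\to e_l$.*

*Proof.* Since $\theta<1$, the state remains in $S_M^0$. We test with small powers of $p_i$, a standard device in stochastic stability; compare [8]. Near $e_l$ we use the coordinates $(p_j)_{j\ne l}$.

Let $i\ne l$ be damped and let $j\ne i$. By (S), $p_jf_i^j\le p_if_i^i=O(p_i^2)$. Thus $f_i^j$ and $\partial f_i^j/\partial p_i$ vanish where $p_i=0$ and $p_j>0$. By continuity they also vanish where $p_i=p_j=0$. Taylor's formula gives $f_i^j=O(p_i^2)$, and similarly $g_i^j=O(p_i^2)$.

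By (S) again,
$$\sum_{j\ne i}\frac{p_jf_i^j}{p_i^2}=\frac{f_i^i}{p_i}.$$
The terms with $j\ne l$ tend to zero as $p\to e_l$, so the term $j=l$ tends to $a_{il}$. The same holds for $g$, with limit $b_{il}$.

Tosses of coins $j\neq i$ change $p_i$ by a relative amount $O(p_i)$. Expanding their contributions to first order, we obtain for each real $t$
$$\lim_{p\to e_l}\frac{Up_i^t-p_i^t}{p_i^{t+1}}=d_i\big[(1+\theta a_{il})^t-1\big]+c_i\big[(1-\theta b_{il})^t-1\big]-t\theta(a_{il}d_l-b_{il}c_l).$$
At $t=0$, the right side vanishes and has derivative $\Lambda_{il}$. So $p_i^t$ is superregular near $e_l$ for some $t<0$ if $\Lambda_{il}>0$, and for some $t>0$ if $\Lambda_{il}<0$.

(a) In the first case, take $V=p_i^t$ with this $t<0$. In the second case, all relative changes of $p_1$ tend to zero at $e_l$, and Proposition 4 lets us take $V=1/p_1$.

In both cases $V$ is superregular in a neighborhood $N$ of $e_l$ and tends to infinity at $e_l$. Start $V(p(k))$ at any fixed time and stop it on leaving $N$. The result is a nonnegative supermartingale, so it is almost surely bounded. Taking the union over starting times shows that convergence to $e_l$ has probability zero.

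(b) If $i<l$ is undamped, then $\rho=f_i^i/p_i\to\infty$ as $p\to e_l$. Concavity of the square root, together with (C) and (S), gives
$$\frac{Up_i^{1/2}-p_i^{1/2}}{p_i^{3/2}}\le\sqrt{\theta\rho}-\tfrac12\theta d_M\rho+\tfrac12\theta,$$
which is negative near $e_l$. Thus every $i<l$ has an exponent $t_i>0$ for which $p_i^{t_i}$ is superregular near $e_l$.

By (3), $\sum_{j>l}p_j$ is superregular as well. Hence
$$V=\sum_{i<l}p_i^{t_i}+\sum_{j>l}p_j$$
is superregular at the interior states of an open neighborhood $N$ of $e_l$ containing no other vertex. The function $V$ is continuous and vanishes only at $e_l$. The probability of ever leaving $N$ is at most $V(p(0))/\min_{S_M\setminus N}V$, which tends to zero as $p(0)\to e_l$. Theorem 1 completes the proof. ∎

**COROLLARY 1.** *For a smooth algorithm, with the coins allowed in any order, the following hold.*

*(i) It is optimal for each admissible $D$ at all sufficiently small θ if and only if every coin is damped.*

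*(ii) At a given $\theta<1$, it is optimal for all admissible $D$ if and only if every coin is damped and all $a_{il}$ and $b_{il}$ vanish.*

*Proof.* If every coin is damped, Lipschitz continuity gives $f_i^i\le Kp_i$ for some $K\ge1$. Sufficiency in (i) then follows from Theorem 3. Sufficiency in (ii) follows from Theorem 4(a).

If some coin is undamped, make it the best coin and apply Theorem 4(b) with $l=2$. The algorithm is then not optimal for any $\theta<1$.

If $(a_{il},b_{il})\ne(0,0)$, make $i$ the best coin and $l$ the second best. As $d_l\uparrow d_i$, the quantity $\Lambda_{il}$ tends to
$$d_i\big[\log(1+\theta a_{il})-\theta a_{il}\big]+c_i\big[\log(1-\theta b_{il})+\theta b_{il}\big]<0 .$$
So Theorem 4(b) applies when $d_l$ is close enough to $d_i$. ∎

**EXAMPLE 1.** The inaction-penalty part of Example 1 in [1] has
$$\frac{g_i^i}{p_i}=a_2(1-p_i)\sum_{j\ne i}p_j^2(1-p_j),$$
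where $a_2\in(0,1)$ is a constant. This vanishes at every vertex. By Corollary 1(ii), that algorithm is optimal for every admissible $D$ and every $\theta<1$.

## 6. CONCLUSIONS

The step of a strongly absolutely expedient algorithm can be chosen for ε-optimality without any knowledge of the environment. The choice $\theta<\varepsilon p_*$ always suffices, and for small ε it is best possible up to a constant. With three or more coins, the worst error probability over the class has the exponent of the gambler's ruin problem. For inaction-penalty algorithms, and more generally when rewards are $O(p_i)$, a small fixed step leaves no error.

We have not determined the exact exponent for two coins, or when the worst case is taken at fixed θ instead of fixed step $\mu$. The necessary conditions for optimality are proved only for smooth algorithms.

## REFERENCES

1. M. R. Meybodi and S. Lakshmivarahan, ε-optimality of a general class of learning algorithms, *Inform. Sci.* 28:1–20 (1982).
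2. M. F. Norman, On the linear model with two absorbing barriers, *J. Math. Psych.* 5:225–241 (1968).
3. S. Lakshmivarahan and M. A. L. Thathachar, Bounds on the convergence probabilities of learning automata, *IEEE Trans. Systems, Man, Cybernet.* 6:756–763 (1976).
4. C. Oyarzun and J. Ruf, Convergence in models with bounded expected relative hazard rates, *J. Econom. Theory* 154 (2014); arXiv:1208.3088.
5. D. Lamberton, G. Pagès, and P. Tarrès, When can the two-armed bandit algorithm be trusted?, *Ann. Appl. Probab.* 14:1424–1454 (2004).
6. D. Denisov and N. Walton, Regret analysis of a Markov policy gradient algorithm for multi-arm bandits, arXiv:2007.10229.
7. J. Mei et al., Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates, in *Advances in Neural Information Processing Systems* 37, 2024.
8. Y. Jia and D. Ouyang, Convergence and regret of the policy gradient for multi-armed bandits in diffusion environment, arXiv:2607.29593 (2026).
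9. M. Kimura, On the probability of fixation of mutant genes in a population, *Genetics* 47:713–719 (1962).
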